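\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\def\R{{\mathbb{R}}}
\def\pr{{\rm Pr}}
\def\hpr{\widehat{\rm Pr}}
\def\E{{\mathbb E}}
\def\vol{{\rm vol}}
\def\cov{{\rm Cov}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$ \medskip}

\title{Lower bounds for shallow hyperplane forests \\ in exact nearest neighbor search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Trees that split space by hyperplanes are a standard tool for nearest neighbor search. Dasgupta and Sinha bounded the failure probability of three such trees, all with random split directions, in terms of a potential function summed over the levels. We show that for trees of logarithmic depth, this sum cannot be evaded in the worst case, even by choosing the hyperplanes with full knowledge of the data. The overhead of a forest, which counts its trees, its copies of the data and the leaves reached by overlapping splits, must be exponential in the sum. Independent random projection trees match this up to the constant in the exponent. We prove it in two settings. For $n$ Gaussian points, leaves of size $n_o$, and planted queries of potential at most $\theta \leq 1/10$, the overhead needed is $(n/n_o)^{\Theta(\theta)}$, up to a constant factor. For doubling measures of dimension $d_o$, the smallest leaf size that works for all $n$ with overhead $W \leq 2^{d_o}$ is $\Theta(d_o/\ln 2W)^{d_o}$. The proofs rest on an extension of Borell's inequality to Gaussian pairs that are conditioned to lie in a convex set.
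\end{abstract}

\section{Introduction}

In nearest neighbor search, a set $S$ of $n$ points in $\R^d$ is preprocessed so that, given a query $q$, the closest point of $S$ can be found quickly. One of the simplest approaches is to cut space recursively by hyperplanes until each cell holds at most $n_o$ points, and to compare $q$ only with the points in its own cell. This fails whenever a cut comes between $q$ and its nearest neighbor (NN).

\citet{DS13} analyzed this failure for cuts in random directions. Writing $x_{(1)}, x_{(2)}, \ldots$ for the data in order of distance from $q$, they introduced the potential
$$ \Phi_m \ = \ \frac{1}{m} \sum_{i=2}^m \frac{\|q - x_{(1)}\|}{\|q - x_{(i)}\|} $$
and showed that splitting a cell of $m$ points loses the NN with probability at most about $\Phi_m$. Their bounds, for the random projection (RP) tree and for two kinds of spill tree, add up these terms over the levels. If $\Phi_m \leq \theta$ for all $m$, the sum is $O(\theta \log (n/n_o))$. For data from a doubling measure of dimension $d_o$ it is $O(d_o n_o^{-1/d_o})$, which calls for leaves of size roughly $d_o^{d_o}$.

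Other methods suggest that there is room for improvement. A potential of $\theta$ corresponds to an approximation factor of about $1/\theta$, for which locality-sensitive hashing needs $n^{O(\theta^2)}$ tables \citep{AI08}, while the potential bound leads to $n^{O(\theta)}$ trees. On doubling measures the cover tree pays only $2^{O(d_o)}$ \citep{BKL06}. It is natural to blame the random directions, and there is a good deal of work on learning the splits instead \citep{DIRW20,KPW26}.

The known lower bounds do not say whether this can close the gap. Those that apply to general partitions, including data-dependent ones, have exponents of order $\theta^2$ \citep{MNP07,OWZ14,AR16,ALRW17}. Stronger bounds are available for the $k$-d tree. \citet{P08} showed that its success probability is $n^{-\Omega(\theta)}$ for planted queries in dimension $\log n$, and \citet{BD26} showed that on uniform data in dimension $\Omega(\log^3 n)$ it is within a constant factor of random guessing. These results are specific to coordinate splits. \citet{AILRS15} bounded the quality of a hash function in terms of its number of parts. This limits a concatenation of independent cuts, but not a tree, in which each cut is tailored to its cell. \citet{P13} treats data-dependent trees, for searches that certify their answer.

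In this paper we allow every hyperplane to be chosen freely, and show that in both situations above the potential still gives the right exponent.

\subsection{Hyperplane forests and their overhead}

A {\it hyperplane tree} is a binary tree in which each internal node tests membership in a halfspace. Every node thus has a convex {\it cell}, and the cells of the leaves partition $\R^d$. We allow such a tree to be used in either of two ways. In both, a leaf stores at most $n_o$ data points.
\begin{itemize}
\item {\it Spilling the data.} A query follows the tests to a single leaf. The leaves store arbitrary subsets of $S$. The {\it overhead} is the total size of these subsets divided by $n$, or 1 if that is larger.
\item {\it Spilling the queries.} A data point follows the tests to a single leaf. Each internal node has two further halfspaces whose union is $\R^d$. A query is passed to the left child if it lies in the first, and to the right child if it lies in the second. The {\it overhead} is the expected number of leaves reached by a query.
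\end{itemize}
The spill tree of \citet{LMGY04} is of the first kind, and the virtual spill tree of \citet{DS13} is of the second. The RP tree is of both kinds and has overhead 1, as do $k$-d trees, PCA trees and 2-means trees when a single leaf is searched.

A {\it forest} is a collection of these trees, and its overhead $W$ is the sum of their overheads. It {\it examines} the points stored in the leaves that the query reaches, and it {\it succeeds} if the NN is among them. The whole forest may depend on $S$ and on the distribution of queries. Our bounds on success probability are linear in $W$, so they also hold for randomized constructions with expected overhead $W$.

The depth $h$ of a forest is the largest depth of any of its trees. We call the forest {\it shallow} if $h \leq D \ln (2n/n_o)$ for a fixed constant $D \geq 4$. This holds, for instance, if every child has at most a fixed fraction of its parent's points. Constants in statements about shallow forests may depend on $D$.

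\subsection{Analysis of success probability}

We obtain three results.
\begin{itemize}
\item For Gaussian data in dimension $O(\log n)$, and planted queries with potential at most $\theta \leq 1/10$, a shallow forest succeeds with probability $O(W) \cdot (n/n_o)^{-\Omega(\theta)}$ (Theorem~\ref{thm:planted}). Conversely, $O((n/n_o)^{11\theta})$ RP trees with $n_o \geq 12$ suffice for any data and query with this potential. To obtain the hashing exponent $O(\theta^2)$ for small $\theta$, the depth must grow by a factor of $2^{\Omega(1/\theta^2)}$.
\item For median splits on the same data, we find the leading constant. Down to cells of $\ln^4 n$ points, $\ell$ levels of such splits keep the query with its NN with probability at most $7 e^{-(\theta/\pi - 3\theta^2)\ell}$, whatever their directions (Theorem~\ref{thm:median}). Directions fixed before seeing the data already achieve about $(1-\theta/\pi)^\ell$.
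\item For doubling measures, the smallest leaf size with which shallow forests of overhead $W \leq 2^{d_o}$ can succeed with probability $1/2$, for all $n$, is $\Theta(d_o/\ln 2W)^{d_o}$ (Corollary~\ref{cor:doubling}). So at constant overhead the $d_o^{d_o}$ of \citet{DS13} cannot be improved beyond a factor $2^{O(d_o)}$, and leaves of size $2^{O(d_o)}$ require overhead $2^{\Omega(d_o)}$. The hard case is the uniform distribution on a ball with $n = 2^{\Theta(d_o)} n_o$. For larger $n$ our bound weakens slowly (Theorem~\ref{thm:ball}).
\end{itemize}
In this sense, overlapping cells and learned directions together do no better than independent repetition. The results trade success against overhead. They do not assert that the failure bound for a spill tree with a fixed overlap is tight, since such a tree already has overhead polynomial in $n/n_o$. Nor do they cover other ways of choosing which leaves to visit, such as priority search.

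The difficulty in the proofs is that we need exponentially small probabilities. It is not enough to show that a typical query is separated from its neighbor at a certain rate. After many levels the surviving pairs are atypical, and later cuts might be placed so as to spare them. We therefore study the distribution of a pair {\it given} that it has survived. Since the cell is convex, this distribution turns out to obey the noise stability inequality of \citet{B85} with no loss at all (Theorem~\ref{thm:borell}).

Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

\section{Gaussian pairs in convex cells}

Fix $0 < \theta \leq 1$ and put $\rho = \cos \theta$. Let $X, Y \in \R^d$ be jointly Gaussian, each distributed as $N(0,I_d)$, with $\E XY^T = \rho I_d$. They will play the roles of a query and its neighbor. Define
$$ w(A) \ = \ \pr(X \in A, \, Y \in A), $$
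and let $J(p)$ be the value of $w$ on a halfspace of Gaussian measure $p$. We write $N$ for a standard normal variable, $F$ for its distribution function, and $\varphi$ for its density.

\subsection{How a split affects the pairs that have survived so far}

We use the isoperimetric inequality of \citet{BL96}, in the following form \citep[see also][]{B03}. Suppose the probability measure $\pi$ has a log-concave density with respect to a Gaussian of covariance $\sigma^2 I_d$. Then for every Borel set $A$ and $t > 0$, the points within distance $\sigma t$ of $A$ have mass at least $F(F^{-1}(\pi(A)) + t)$. Here is a standard consequence.

\begin{lemma}
Let $\pi$ be such a measure, let $x \sim \pi$, and let $g: \R^d \to \R$ be $\lambda$-Lipschitz. Then $g(x)$ has the same distribution as $\psi(N)$, for some nondecreasing $\lambda\sigma$-Lipschitz function $\psi$.
\label{lemma:lipschitz}
\end{lemma}
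\begin{proof}
Take $\psi(u) = \inf\{a : \pi(g \leq a) \geq F(u)\}$, which is nondecreasing and gives the right distribution. The set $A = \{g \leq \psi(u)\}$ has mass at least $F(u)$, and $g \leq \psi(u) + \lambda \sigma t$ within distance $\sigma t$ of $A$. Hence $\psi(u+t) \leq \psi(u) + \lambda \sigma t$.
\end{proof}

The next theorem is Borell's inequality when $K = \R^d$. The idea that conditioning on a convex set should not spoil an expansion bound comes from the analysis of the speedy walk by \citet{KLS97}. The Lipschitz estimate in the proof adapts one that \citet{BL96} gave for diffusion semigroups.

\begin{thm}
Let $K \subseteq \R^d$ be convex with $w(K) > 0$, let $A \subseteq K$ be measurable, and let $p = \pr(X \in A \mid X, Y \in K)$. Then
$$ w(A) \ \leq \ J(p) \, w(K) .$$
\label{thm:borell}
\end{thm}
\begin{proof}
We may assume that $A$ and $K \setminus A$ both have positive volume. Write
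$$ X = \sqrt{\rho}\, Z + \sqrt{1-\rho}\, Z', \qquad Y = \sqrt{\rho}\, Z + \sqrt{1-\rho}\, Z'', $$
with $Z, Z', Z''$ independent standard Gaussians, and condition on $X, Y \in K$. The density of $Z$ is now proportional to $e^{-\|z\|^2/2} k(z)^2$, where $k(z) = \pr(\sqrt{\rho}\, z + \sqrt{1-\rho}\, Z' \in K)$. The function $k$ is log-concave, because marginals of log-concave functions are log-concave \citep{P73}. Given also $Z = z$, the points $X$ and $Y$ are independent, each with density
$$ \pi_z(x) \ \propto \ 1_K(x) \exp\left( \frac{\sqrt{\rho}}{1-\rho} \, z \cdot x - \frac{\|x\|^2}{2(1-\rho)} \right) .$$
Put $f(z) = \pi_z(A)$, a smooth function with values in $(0,1)$. Under the conditioned law of $Z$,
$$ p \ = \ \E f(Z), \qquad w(A)/w(K) \ = \ \E f(Z)^2 .$$

We first show that $F^{-1} \circ f$ is $\lambda$-Lipschitz, for $\lambda = \sqrt{\rho/(1-\rho)}$. The derivative of $f$ along a unit vector $u$ is
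$$ \partial_u f(z) \ = \ \frac{\sqrt{\rho}}{1-\rho} \, \cov_{\pi_z}(1_A(x), \, u \cdot x) .$$
By Lemma~\ref{lemma:lipschitz}, $u \cdot x$ is distributed as $\psi(N)$, with $\psi$ nondecreasing and $\sqrt{1-\rho}$-Lipschitz. Among events of probability $f(z)$, the covariance is largest for the one on which $u \cdot x$ is largest. So, choosing $t$ with $\pr(N > t) = f(z)$,
$$ \cov_{\pi_z}(1_A(x), u \cdot x) \ \leq \ \cov(1_{N > t}, \psi(N)) \ \leq \ \sqrt{1-\rho} \ \cov(1_{N > t}, N) \ = \ \sqrt{1-\rho} \ \varphi(F^{-1}(f(z))) .$$
The second inequality holds because $1_{N>t}$ and $\sqrt{1-\rho}\, N - \psi(N)$ are both nondecreasing in $N$, and so have nonnegative covariance. The chain rule now gives the Lipschitz bound.

Apply Lemma~\ref{lemma:lipschitz} again, this time to the conditioned law of $Z$. It shows that $f(Z)$ is distributed as $a(N)$, where $a(v) = F(\chi(v))$ and $\chi$ is nondecreasing and $\lambda$-Lipschitz. If we had instead started with $K = \R^d$ and a halfspace of measure $p$, we would have obtained $b(v) = F(\lambda v + t')$ for a constant $t'$. Thus
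$$ \E a(N) \ = \ \E b(N) \ = \ p, \qquad \E b(N)^2 \ = \ J(p) .$$
The function $\lambda v + t' - \chi(v)$ is continuous and nondecreasing, and it vanishes at some $v_o$ because the two means agree. Therefore $b - a$ and $a + b - 2b(v_o)$ are both nonpositive to the left of $v_o$, and both nonnegative to the right. It follows that
$$ J(p) - \E a(N)^2 \ = \ \E \big[ (b(N) - a(N)) \, (a(N) + b(N) - 2b(v_o)) \big] \ \geq \ 0 ,$$
which is the claim.
\end{proof}

\subsection{How many pairs survive an entire tree?}

Theorem~\ref{thm:borell} does not make every split costly. A cut can avoid the surviving pairs by leaving nearly all of them on one side, even if it divides the data evenly. But such a cut does nothing to spread these pairs among small cells. The quantity $\sum_K w(K)^{1-s}$, for a small $s > 0$, accounts for both effects.

\begin{thm}
There is an absolute constant $0 < c_o \leq 1/10$ with the following property. Let $B$ be a convex set, and take a hyperplane tree of depth at most $h$. Let $K_1, K_2, \ldots$ be the intersections of $B$ with some of its leaf cells, and suppose that $w(K_j) \leq \epsilon$ for all $j$.
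\begin{enumerate}
\item[(a)] If $\epsilon = e^{-L}$ with $L > 0$, and $s = c_o \theta/\sqrt{\ln (3 + h/L)}$, then
$$ \sum_j w(K_j) \ \leq \ e^{-sL/2} \, w(B)^{1-s} .$$
\item[(b)] If $\theta \leq 1/6$, then
$$ \sum_j w(K_j) \ \leq \ (2^h \epsilon)^{3\theta} \left( 1 - \frac{\theta}{\pi} + 2\theta^2 \right)^h .$$
\end{enumerate}
\label{thm:tree}
\end{thm}
\begin{proof}
For $0 < s < 1$, define
$$ M_s \ = \ \max_{0 \leq p \leq 1} \left( J(p)^{1-s} + J(1-p)^{1-s} \right) \ \geq \ 1 .$$
Intersect every cell with $B$. If a cell $K$ is split into $K'$ and $K''$, then Theorem~\ref{thm:borell}, applied to each part, gives
$$ w(K')^{1-s} + w(K'')^{1-s} \ \leq \ M_s \, w(K)^{1-s} .$$
By induction on the depth,
$$ \sum_j w(K_j) \ \leq \ \epsilon^s \sum_j w(K_j)^{1-s} \ \leq \ \epsilon^s M_s^h \, w(B)^{1-s} .$$
What remains is a calculation in one variable, which is Lemma~\ref{lemma:technical} in the appendix. For (a), it gives $M_s \leq 1 + s/(2(3+h/L))$, and hence $M_s^h \leq e^{sL/2}$. For (b), it gives $M_s \leq 2^s (1 - \theta/\pi + 2\theta^2)$ at $s = 3\theta$.
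\end{proof}

\subsection{Is the dependence on depth necessary?}

Part (a) has the right dependence on $h$. The example is the familiar partition into caps used in hashing \citep{AR15}.

Pick an integer $k \geq 3$ with $\ln k \leq L$ and with $\theta \sqrt{\ln k}$ below a small constant. Choose $t$ so that $p = \pr(N > t)$ equals $1/k$. Scan a block of $\lceil k \ln k \rceil$ coordinates, stopping at the first one that exceeds $t$. Every outcome, including that of finding none, has probability at most $1/k$. Repeat this on $\lceil L/\ln k \rceil$ disjoint blocks, in a large enough dimension. The result is a hyperplane tree of depth $O(kL)$ whose leaves have measure at most $e^{-L}$.

Within a block, $X$ and $Y$ have the same outcome with probability at least $J(p)/(2p - J(p))$. By (\ref{eq:delta}) and (\ref{eq:profile}) in the appendix, this is $1 - O(\theta \sqrt{\ln k})$. They therefore share a leaf with probability $\exp(-O(\theta L/\sqrt{\ln k}))$.

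\section{Forests built from data}

\subsection{Random projection forests}

We begin with the upper bound, which is the argument of \citet{DS13} with a product in place of a union bound. To split a cell of $m > n_o$ points, an RP tree projects them onto a uniformly random direction, picks an integer $j$ uniformly from $[m/4, 3m/4]$, and cuts midway between the $j$th and $(j+1)$st projections. These trees are shallow.

\begin{lemma}
Suppose the data points are distinct, $n_o \geq 12$, and $\Phi_m \leq \phi(m)$ for $n_o < m \leq n$, where $\phi$ is nonincreasing and $\phi(n_o) \leq 1/6$. Let $m_i = (4/3)^i n_o$. Then an RP tree succeeds with probability at least
$$ \exp\bigg( -\frac{24}{n_o} - 3 \sum_{i \geq 0:\ m_i < n} \phi(m_i) \bigg) .$$
\label{lemma:rp}
\end{lemma}
\begin{proof}
Consider a cell that contains $q$ and $m$ data points, among them $x_{(1)}$, where $m_i < m \leq m_{i+1}$. By Theorem 3 of \citet{DS13}, the expected number of points projected between $q$ and $x_{(1)}$ is at most $m \Phi_m/2$. The number of values of $j$ that separate the two is at most one more than the number of these points. There are at least $m/3$ values in all. So the probability of separation is at most $\frac{3}{2}\phi(m_i) + 3/m_i \leq 1/2$.

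Each child has at most $m_i$ points. The lemma follows by induction on $i$, using $1 - y \geq e^{-2y}$ for $0 \leq y \leq 1/2$, and $\sum_i 1/m_i \leq 4/n_o$.
\end{proof}

In particular, if $\Phi_m \leq \theta \leq 1/6$ for all $m$, one tree succeeds with probability at least $c \, (n/n_o)^{-11\theta}$. Then $O((n/n_o)^{11\theta})$ independent trees succeed with probability $0.9$.

\subsection{Arbitrary hyperplane forests}

Theorem~\ref{thm:tree} concerns a distribution, whereas a forest can be fitted to a sample. Like \citet{P13}, we bridge the two by uniform convergence.

Draw $S$ as $n \geq 2$ independent points from a distribution $\mu$, and let $\mu_n$ be the uniform distribution on $S$. Fix $h \geq 1$, and let $\mathcal{A}$ be the class of intersections of at most $2h+2$ halfspaces and balls. By Sauer's lemma, it cuts out at most $\Pi = (2n+1)^{(d+2)(2h+2)}$ subsets of any $2n$ points. The relative deviation bounds of Vapnik and Chervonenkis \citep[Theorem 5.1]{BBL05} say that with probability at least $1 - 1/n$, every $A \in \mathcal{A}$ satisfies
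$$ |\mu(A) - \mu_n(A)| \ \leq \ \sqrt{\eta \, \max(\mu(A), \mu_n(A))}, \qquad \mbox{where} \quad \eta \ = \ \frac{4 \ln (8n \Pi)}{n} \ \leq \ \frac{C d h \ln n}{n} .$$
We then call $S$ {\it typical}. For typical $S$ and all $A \in \mathcal{A}$,
\begin{equation}
\mu_n(A) \ \leq \ 2\mu(A) + \eta, \qquad \mu(A) \ \leq \ 2\mu_n(A) + \eta .
\label{eq:typical}
\end{equation}

The following setting covers both of our applications. Suppose $\mu$ is supported on a set $B$, which is either $\R^d$ or a ball. Given $x \sim \mu$, form two perturbed copies
$$ q \ = \ ax + G, \qquad q' \ = \ ax + G' ,$$
where $a > 0$ is fixed and $G, G'$ are i.i.d.\ and independent of $x$. We require the perturbation to be {\it reversible}:
$$ \pr(x \in A, \, q \in A') \ = \ \pr(x \in A', \, q \in A) \qquad \mbox{for all measurable } A, A' \subseteq B .$$
Write $\hpr$ for probabilities when $x$ is drawn from $\mu_n$ instead. In that case we say that $q$ is {\it planted} at $x$. For $0 < \epsilon < 1$, define
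$$ \Gamma \ = \ \sup \sum_{K:\ \mu(K) \leq \epsilon} \pr(q, q' \in K \cap B), \qquad\quad \xi \ = \ \frac{n_o/n + 2h\eta}{\epsilon} ,$$
where the supremum is over hyperplane trees of depth at most $h$, and $K$ ranges over leaf cells.

The use of Cauchy--Schwarz below, to pay for spilling, follows the use of H\"older's inequality by \citet{ALRW17}.

\begin{lemma}
Let $S$ be typical. Take any forest of depth at most $h$, leaf size $n_o$ and overhead $W$. The overhead may be computed for queries drawn from $\mu$ or, if $B = \R^d$, for planted queries. Then
$$ \hpr(\mbox{$q \in B$, and $x$ is examined on query $q$}) \ \leq \ 5 W \sqrt{\Gamma + \xi} .$$
\label{lemma:transfer}
\end{lemma}
\begin{proof}
Every tree has overhead at least 1. So by a union bound, it suffices to prove the bound $5\sqrt{W(\Gamma + \xi)}$ for a single tree. We may assume $\xi \leq 1$.

Call a node {\it light} if its cell has $\mu$-mass at most $\epsilon$, and {\it heavy} otherwise. There are at most $1/\epsilon$ heavy leaves, so $x$ is stored in one of them with probability at most $n_o/(n\epsilon)$. Let $\mathcal{K}$ consist of the cells of the light nodes whose parents are heavy. Every light leaf lies at or below one of these nodes. Each level has at most $1/\epsilon$ heavy nodes, so $|\mathcal{K}| \leq 2h/\epsilon$.

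For $K \in \mathcal{K}$, put $u_K(x) = \pr_G(ax + G \in K \cap B)$. These cells are leaves of a pruned tree, and thus
$$ \sum_{K \in \mathcal{K}} \int u_K^2 \, \mathrm{d}\mu \ = \ \sum_{K \in \mathcal{K}} \pr(q, q' \in K \cap B) \ \leq \ \Gamma .$$

Suppose first that the tree spills the data. For fixed $G$ and $G'$, the set of $x$ for which $q, q' \in K \cap B$ belongs to $\mathcal{A}$. Applying (\ref{eq:typical}) and averaging over $G, G'$ gives $\int u_K^2 \, \mathrm{d}\mu_n \leq 2 \int u_K^2 \, \mathrm{d}\mu + \eta$. There are at most $Wn$ pairs $(x,K)$ such that $x$ is stored at or below $K$. Their contribution to the probability is
$$ \frac{1}{n} \sum_{(x,K)} u_K(x) \ \leq \ \bigg( W \sum_{K \in \mathcal{K}} \int u_K^2 \, \mathrm{d}\mu_n \bigg)^{1/2} \ \leq \ \sqrt{W(2\Gamma + \xi)} .$$

Now suppose that the tree spills the queries. Let $Q_K$ be the set of queries that reach the node with cell $K$. It is an intersection of at most $h$ halfspaces. A query that reaches a node also reaches a leaf at or below it, so $\sum_K \mu(Q_K) \leq W$ if the overhead is computed under $\mu$. If it is computed for planted queries and $B = \R^d$, then reversibility and (\ref{eq:typical}) give $\mu(Q_K) = \pr(q \in Q_K) \leq 2\, \hpr(q \in Q_K) + \eta$. Either way, $\sum_K \mu(Q_K) \leq 3W$. Using (\ref{eq:typical}) for each fixed $G$, and then reversibility,
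$$ \hpr(x \in K, \, q \in Q_K \cap B) \ \leq \ 2\, \pr(x \in K, \, q \in Q_K \cap B) + \eta \ = \ 2 \int_{Q_K} u_K \, \mathrm{d}\mu + \eta .$$
By Cauchy--Schwarz, the sum over $K \in \mathcal{K}$ is at most $2\sqrt{3W\Gamma} + 2h\eta/\epsilon$.

In both cases, adding the heavy leaves and using $\xi \leq \sqrt{\xi}$ gives at most $5\sqrt{W(\Gamma+\xi)}$.
\end{proof}

\section{Two hard distributions}

\subsection{Gaussian data with small potential}

Let $0 < \theta \leq 1/10$ and $d = \lceil 200 \ln n \rceil$, and draw $S$ from $\mu = N(0,I_d)$. A query is generated by picking $x$ uniformly from $S$ and setting
$$ q \ = \ (\cos \theta)\, x + G, \qquad G \sim N(0, (\sin^2 \theta) I_d) .$$
This perturbation is reversible, with $B = \R^d$. In this subsection, $n$ exceeds a sufficiently large absolute constant.

Call the query {\it good} if $\|q - x\| \leq \theta \|q - y\|$ for every other $y \in S$. For a good query, $x$ is the NN and $\Phi_m \leq \theta$ for all $m$. Over the choice of both data and query, $\|q-x\|^2$ is distributed as $2(1-\cos\theta)\chi^2_d$, and each $\|q-y\|^2$ as $2\chi^2_d$. A $\chi^2_d$ variable falls outside $[3d/4, 3d/2]$ with probability at most $2e^{-d/64}$. Since $2(1-\cos\theta) \leq \theta^2$, the query is good with probability at least $1 - 1/n^2$. By Markov's inequality, with probability at least $1 - 1/n$ over $S$, all but a $1/n$ fraction of queries are good.

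\begin{thm}
Fix $1 \leq h \leq n^{1/10}$ and $n_o \leq n/2$. With probability at least $1 - 2/n$ over this choice of $S$, all but a $1/n$ fraction of queries have $\Phi_m \leq \theta$ for all $m$, and yet every forest of depth at most $h$, leaf size $n_o$ and overhead $W$ succeeds with probability at most
$$ C \, W \left( \frac{n}{n_o} \right)^{-c\theta/\Lambda}, \qquad \mbox{where} \quad \Lambda \ = \ \sqrt{\ln \left( 3 + \frac{h}{\ln (n/n_o)} \right)} .$$
\label{thm:planted}
\end{thm}
\begin{proof}
Assume that $S$ is typical and that all but a $1/n$ fraction of queries are good. By Lemma~\ref{lemma:transfer}, the success probability is at most $1/n + 5W\sqrt{\Gamma + \xi}$.

Take $\epsilon = \sqrt{n_o/n}$. Then $2h\eta/\epsilon \leq C n^{-3/10} \ln^2 n \leq n^{-1/4}$, so $\xi \leq 2(n_o/n)^{1/4}$. When $x \sim \mu$, the points $q$ and $q'$ are standard Gaussians with correlation $\cos^2 \theta$. This equals $\cos \theta'$ for some $\theta \leq \theta' \leq 1$. Moreover $\pr(q, q' \in K) \leq \mu(K)$. Theorem~\ref{thm:tree}(a), with angle $\theta'$ and $L = \frac{1}{2} \ln (n/n_o)$, therefore gives $\Gamma \leq (n/n_o)^{-c\theta/\Lambda}$.
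\end{proof}

For shallow forests $\Lambda$ is a constant, and the bound matches Lemma~\ref{lemma:rp} up to the constant in the exponent. An exponent of $O(\theta^2)$ requires $\Lambda = \Omega(1/\theta)$, which for small $\theta$ means depth $2^{\Omega(1/\theta^2)} \ln (n/n_o)$. The theorem applies equally to approximate search with any factor below $1/\theta$, since a good query then has only one acceptable answer.

For median splits, we can say more.

\begin{thm}
Fix $\ell \geq 1$ with $2^\ell \leq n/\ln^4 n$. With probability at least $1 - 2/n$ over this choice of $S$, the following holds for every hyperplane tree whose first $\ell$ levels split the data at the median. The query and its NN lie in the same cell at depth $\ell$ with probability at most
$$ 7 \exp\left( - \left( \frac{\theta}{\pi} - 3\theta^2 \right) \ell \right) .$$
\label{thm:median}
\end{thm}
\begin{proof}
Make the same two assumptions on $S$ as before, with $h = \ell$. Then $2^\ell \eta \leq 1$. Look at the cells $K$ at depth $j = \lfloor (1-\theta)\ell \rfloor$. Each holds at most $2n/2^j$ points, so (\ref{eq:typical}) gives $w(K) \leq \mu(K) \leq 5/2^j$. By (\ref{eq:typical}) for each fixed $G$, and then Theorem~\ref{thm:tree}(b),
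$$ \sum_K \hpr(x, q \in K) \ \leq \ 2 \sum_K w(K) + 2^j \eta \ \leq \ 2\sqrt{5} \, e^{-(\theta/\pi - 2\theta^2) j} + 2^{-\theta \ell} .$$
Since $j \geq (1-\theta)\ell - 1$, the first term is at most $5 e^{-(\theta/\pi - 3\theta^2)\ell}$. The second term, and the probability $1/n$ of a query that is not good, are each at most $e^{-\theta\ell/\pi}$.
\end{proof}

The constant $1/\pi$ cannot be increased. Consider the tree that splits on the $i$th coordinate at level $i$. Each threshold is the median of at least $\ln^4 n$ independent normals. So, except with probability $n^{-\omega(1)}$, all thresholds lie within $\zeta = (\ln n)^{-5/4}$ of zero. In any one coordinate, $x$ and $q$ are both above $\zeta$ or both below $-\zeta$ with probability at least $1 - \theta/\pi - 2\zeta$. Averaged over the data, this tree therefore keeps them together with probability at least $(1 - o(1))(1 - \theta/\pi)^\ell$.

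\subsection{The uniform distribution on a ball}

A distribution $\mu$ is a {\it doubling measure of dimension $d_o$} if scaling a ball centered in its support by a factor $\lambda \geq 1$ multiplies the mass of the ball by at most $\lambda^{d_o}$. Let $B \subset \R^d$ be the ball of radius $\sqrt{d}$ about the origin, and let $\mu$ be uniform on $B$. Since $B$ is convex, $\mu$ is doubling with $d_o = d$. We will use the estimates
$$ 2^d \ \leq \ \vol(B) \ \leq \ (2\pi e)^{d/2} ,$$
which hold because $B$ contains $[-1,1]^d$ and has Gaussian measure at most 1.

The queries will be drawn from $\mu$, independently of the data. Planted queries enter only as a tool. We take $a = 1$ and $G$ uniform on the ball of radius $\kappa \sqrt{d}$ about the origin, which is a reversible perturbation. Our first task is to bound $\Gamma$. We do this by viewing Lebesgue measure as a mixture of Gaussians whose scale is a little larger than that of a cell.

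\begin{lemma}
Suppose that $\tau = e^7 \epsilon^{1/d}$ is at most 1, and that $0 < \theta \leq \min(1, \kappa/(4\tau))$. Let $s = c_o \theta/\sqrt{\ln(3 + h/d)}$. Then
$$ \Gamma \ \leq \ 2^{-d} + \frac{4}{3} \, e^{-sd} .$$
\label{lemma:ball}
\end{lemma}
\begin{proof}
Fix a tree of depth at most $h$. Let $K$ range over the intersections of $B$ with its leaf cells of mass at most $\epsilon$, and define
$$ g(v) \ = \ \frac{1}{\vol(B)} \sum_K \vol(K \cap (K+v)) \ \leq \ 1 .$$
Integrating $x$ over $\R^d$ instead of $B$ shows that $\sum_K \pr(q, q' \in K) \leq \E g(G - G')$.

Let $X, Y$ be a Gaussian pair with angle $\theta$. By convexity of the cells, $g$ is nonincreasing along rays from the origin. Both $G - G'$ and $\tau(X-Y)$ are rotationally symmetric. The first has length below $\kappa\sqrt{d}/2$ with probability at most $2^{-d}$, by comparing volumes. The second has mean squared length at most $\tau^2\theta^2 d \leq \kappa^2 d/16$, so its length is at most $\kappa\sqrt{d}/2$ with probability at least $3/4$. Comparing each with the average of $g$ over the sphere of radius $\kappa\sqrt{d}/2$, we get
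$$ \E g(G - G') \ \leq \ 2^{-d} + \frac{4}{3} \, \E g(\tau(X-Y)) .$$

For $z \in \R^d$, put $w_z(K) = \pr(z + \tau X \in K, \, z + \tau Y \in K)$ and $p(z) = \pr(z + \tau X \in B)$. Then
$$ w_z(K) \ \leq \ \frac{\epsilon \, \vol(B)}{(2\pi\tau^2)^{d/2}} \ \leq \ e^{-6d} .$$
Apply Theorem~\ref{thm:tree}(a) to the translated and rescaled tree, with $L = 6d$ and depth bound $6h$. It gives $\sum_K w_z(K) \leq e^{-3sd} p(z)^{1-s}$. Integrating over $z$,
$$ \vol(B) \ \E g(\tau(X-Y)) \ = \ \int \sum_K w_z(K) \, \mathrm{d}z \ \leq \ e^{-3sd} \int p^{1-s} .$$

It remains to show that $\int p^{1-s} \leq e^{2sd} \vol(B)$. We have $\int p = \vol(B)$. If $z + \tau X \in B$, then $\|z\|^2 \leq 2d + 2\|X\|^2$. Since $\E e^{\|X\|^2/4} = 2^{d/2}$, Cauchy--Schwarz gives
$$ \left( \int \sqrt{p} \right)^2 \ \leq \ \int p(z) e^{\|z\|^2/8} \, \mathrm{d}z \int e^{-\|z\|^2/8} \, \mathrm{d}z \ \leq \ \vol(B) \, e^{d/4} \, 2^{d/2} \, (8\pi)^{d/2} \ \leq \ e^{2d} \, \vol(B)^2 .$$
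H\"older's inequality, in the form $\int p^{1-s} \leq (\int p)^{1-2s} (\int \sqrt{p})^{2s}$, completes the proof.
\end{proof}

\begin{thm}
There is an absolute constant $c_1$ with the following property. Let $d \geq 2$, $h \geq 1$ and $\Lambda = \sqrt{\ln(3 + h/d)}$. Suppose that $n \geq (c_1 \Lambda)^d n_o$, and that $h$ and $\ln n$ are at most $2^d$. Draw $n$ data points and a query independently and uniformly from $B$. Then any forest built from the data, with depth at most $h$, leaf size $n_o$ and overhead at most $W$, succeeds with probability at most
$$ 22 \, W \exp\left( - \frac{c \, d}{\Lambda \, n_o^{1/d}} \right) .$$
The probability is over both the data and the query.
\label{thm:ball}
\end{thm}
\begin{proof}
By the assumptions on $h$ and $n$, we have $2h\eta \leq C d \, 8^d/n$. So there is an absolute constant $b \geq 1$ for which $\epsilon = b^d n_o/n$ makes $\xi \leq 2^{-d}$. Set
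$$ \tau \ = \ e^7 \epsilon^{1/d}, \qquad \theta \ = \ \frac{n^{-1/d}}{4\tau} \ = \ \frac{n_o^{-1/d}}{4e^7 b}, \qquad s \ = \ \frac{c_o \theta}{\Lambda} .$$
Taking $c_1 = 96 e^7 b/c_o$ ensures that $\tau \Lambda \leq c_o/96$. Hence $\tau \leq 1$ and $n^{-1/d} \leq s/24$. Finally, set
$$ \kappa_1 \ = \ \left( \frac{2e^{sd/8}}{n} \right)^{1/d} \ \leq \ \frac{s}{8}, \qquad \kappa \ = \ \kappa_1 \left( 1 + \frac{\kappa_1}{2} \right) .$$
Then $\kappa \geq n^{-1/d}$, so Lemma~\ref{lemma:ball} applies and gives $\Gamma + \xi \leq 4e^{-sd}$. Also $n\kappa^d \leq 2e^{sd/4}$.

We first check that the NN of any $q \in B$ is likely to be within distance $\kappa\sqrt{d}$. Consider the points
$$ \frac{q + z}{\sqrt{1 + \kappa_1^2}}, \qquad \mbox{where } \|z\| \leq \kappa_1 \sqrt{d} \mbox{ and } z \cdot q \leq 0 .$$
They lie in $B$, and within distance $(\kappa_1 + \kappa_1^2/2)\sqrt{d} = \kappa\sqrt{d}$ of $q$. Their mass is at least $\frac{1}{2} \kappa_1^d e^{-d\kappa_1^2/2} \geq e^{sd/16}/n$. So the probability that no data point is among them is at most $\exp(-e^{sd/16}) \leq e^{-sd/16}$.

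Now fix a typical $S$. The probability that a query from $\mu$ examines some point within distance $\kappa\sqrt{d}$ of itself is at most
$$ \sum_{x \in S} \mu\big(\{q: \|q - x\| \leq \kappa\sqrt{d}, \mbox{ $x$ is examined on query $q$}\}\big) \ = \ n\kappa^d \ \hpr(\mbox{$q \in B$, $x$ is examined on query $q$}) .$$
By Lemma~\ref{lemma:transfer}, this is at most $2e^{sd/4} \cdot 10 W e^{-sd/2} = 20 W e^{-sd/4}$.

The sample fails to be typical with probability at most $1/n \leq e^{-sd/16}$. The three terms add up to at most $22 W e^{-sd/16}$.
\end{proof}

We can now determine the best leaf size among guarantees that, like those of \citet{DS13}, hold for all $n$.

\begin{cor}
Let $d_o \geq 2$ and $1 \leq W \leq 2^{d_o}$ be integers. Let $n_o^*$ be the smallest leaf size for which shallow forests of overhead at most $W$ can succeed with probability at least $1/2$, for every $n > n_o^*$ and every continuous doubling measure of dimension $d_o$, when the data and the query are drawn independently from that measure. Then
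$$ \left( \frac{c_D \, d_o}{\ln 2W} \right)^{d_o} \ \leq \ n_o^* \ \leq \ \left\lceil \left( \frac{400 \, d_o}{\ln 2W} \right)^{d_o} \right\rceil ,$$
where $c_D > 0$ depends only on $D$. The upper bound is achieved by $W$ independent RP trees.
\label{cor:doubling}
\end{cor}
\begin{proof}
For the lower bound, we may assume that $d_o$ is large and that $n_o \leq d_o^{d_o}$, since the other cases are covered by decreasing $c_D$. Use the ball in dimension $d = d_o$, with $n = R^d n_o$ for an integer $R$. A shallow forest then has $h/d \leq D \ln 2R$. We can therefore choose $R$, depending only on $D$, so that $R \geq c_1 \Lambda$. Theorem~\ref{thm:ball} applies, and success probability $1/2$ forces $c \, d \, n_o^{-1/d} \leq \Lambda \ln (44W)$.

For the upper bound, Theorem 8 of \citet{DS13} states that with probability at least $1 - 3\delta$ over the data, $\Phi_m \leq 6((2/m)\ln(1/\delta))^{1/d_o}$ for all $2 \leq m \leq n$. With $\delta = 1/30$, we may take $\phi(m) = 16 m^{-1/d_o}$ in Lemma~\ref{lemma:rp}. The stated leaf size is at least $96^{d_o}$, so $\phi(n_o) \leq 1/6$. Also $\sum_i \phi(m_i) \leq 64 \, d_o n_o^{-1/d_o}$. Each tree thus succeeds with probability at least
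$$ \exp(-200 \, d_o n_o^{-1/d_o}) \ \geq \ (2W)^{-1/2} .$$
At least one of the $W$ trees then succeeds with probability more than $0.6$. Since the bound on $\Phi_m$ holds with probability at least $0.9$, the overall success probability exceeds $1/2$.
\end{proof}

\appendix

\section{Technical lemma}

Let $\Delta(p) = p - J(p)$ and $t = F^{-1}(p)$. The derivative of $J(p)$ with respect to $\rho$ is the bivariate normal density at $(t,t)$ \citep{P54}. Integrating it from $\cos\theta$ to 1 gives
\begin{equation}
\Delta(p) \ = \ \Delta(1-p) \ = \ \frac{1}{2\pi} \int_0^\theta \exp\left( - \frac{t^2}{2} \left( 1 + \tan^2 \frac{\omega}{2} \right) \right) \mathrm{d}\omega .
\label{eq:delta}
\end{equation}
We also use the standard Gaussian tail estimates, valid for $0 < p \leq 1/2$,
\begin{equation}
t^2 \ \leq \ 2\ln(1/p), \qquad c \, p \sqrt{\ln (1/p)} \ \leq \ \varphi(t) \ \leq \ C \, p \sqrt{\ln (1/p)} ,
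\label{eq:profile}
\end{equation}
and the bound $J(p) \leq p^{2/(1+\rho)}$, which is the hypercontractive inequality of \citet{N73} applied to an indicator function.

\begin{lemma}
Let $0 < \theta \leq 1$ and $M_s = \max_p \, (J(p)^{1-s} + J(1-p)^{1-s})$. There is an absolute constant $0 < c_o \leq 1/10$ such that:
\begin{enumerate}
\item[(a)] If $\Lambda \geq 1$ and $s = c_o \theta/\Lambda$, then $M_s \leq 1 + (s/2) \, e^{-\Lambda^2}$.
\item[(b)] If $\theta \leq 1/6$ and $s = 3\theta$, then $M_s \leq 2^s (1 - \theta/\pi + 2\theta^2)$.
\end{enumerate}
\label{lemma:technical}
\end{lemma}
\begin{proof}
By symmetry and continuity, it is enough to consider $0 < p \leq 1/2$. Write $\Delta = \Delta(p)$ and
$$ V \ = \ (p - \Delta)^{1-s} + (1 - p - \Delta)^{1-s} .$$

We start with (a). If $\theta\Lambda \geq 1$, then $s \leq \theta^2/10 \leq (1-\rho)/2$. Hypercontractivity then gives $V \leq p + (1-p) = 1$.

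So assume $\theta\Lambda < 1$, and let $y = \ln(1/p) > 1/2$. Bound the first term of $V$ by $p^{1-s}$, and the second by $1 - (1-s)(p+\Delta)$. Since $1 - p^s \leq sy$,
$$ V - 1 \ \leq \ (p^{1-s} - p) + sp - (1-s)\Delta \ \leq \ 3 s y \, p^{1-s} - \Delta/2 .$$
If $y \geq 8\Lambda^2$, then
$$ 3y \, p^{1-s} \ \leq \ 3y \, e^{-3y/4} \ \leq \ 4.5 \, e^{-y/2} \ \leq \ \frac{1}{2} e^{-\Lambda^2} ,$$
as required. If $y < 8\Lambda^2$, then $t^2\theta^2/2 \leq y\theta^2 \leq 8$. Using $\tan(\omega/2) \leq \theta$ in (\ref{eq:delta}), and then (\ref{eq:profile}),
$$ \Delta \ \geq \ \frac{e^{-8}}{\sqrt{2\pi}} \, \theta \, \varphi(t) \ \geq \ c \, \theta \, p \sqrt{y} .$$
In this case $sy \leq 8c_o \leq 1$ and $s\sqrt{y} \leq \sqrt{8} \, c_o \theta$, so $3sy \, p^{1-s} \leq 3e\sqrt{8} \, c_o \, \theta \, p\sqrt{y}$. For small enough $c_o$ this is at most $\Delta/2$, and $V \leq 1$.

Now for (b). Write $p = 1/2 - x$. The function $v^{1-s}$ has derivative at least $1-s$ on $(0,1]$. The function $p^{1-s} + (1-p)^{1-s}$ has its maximum $2^s$ at $p = 1/2$, and its second derivative is at most $-4s(1-s)$. Hence
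$$ V \ \leq \ p^{1-s} + (1-p)^{1-s} - 2(1-s)\Delta \ \leq \ 2^s - 2s(1-s)x^2 - 2(1-s)\Delta .$$
By (\ref{eq:delta}), $\Delta \geq (\theta/2\pi) \, e^{-t^2}$. If $x \leq 1/4$, then $\varphi(t) \geq 1/4$, and so $|t| \leq x/\varphi(t) \leq 4x$. This gives
$$ \Delta \ \geq \ \frac{\theta}{2\pi} \, (1 - 16x^2) ,$$
which also holds trivially for $x > 1/4$. Since $2s = 6\theta \geq 16\theta/\pi$, the terms in $x^2$ have a nonpositive sum. Therefore
$$ V \ \leq \ 2^s - (1-s)\frac{\theta}{\pi} \ \leq \ 2^s \left( 1 - (1-2s)\frac{\theta}{\pi} \right) \ \leq \ 2^s \left( 1 - \frac{\theta}{\pi} + 2\theta^2 \right) ,$$
where the middle step uses $2^{-s}(1-s) \geq 1 - 2s$.
\end{proof}

\end{document}
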